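# No Polynomial Kantorovich Theorem for Strongly Regular Nonsmooth Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known Kantorovich-type theorems for nonsmooth equations require the derivative to vary little on a ball around the starting point. Conventional local theorems need no such condition. We show that, when cost is counted in evaluations, this gap is exponential. We construct semismooth homeomorphisms of Euclidean $\mathbb R^n$, analytic near their zero, whose Lipschitz and inverse Lipschitz constants are bounded by a power of $n$. Halving the residual of these maps takes $\exp(cn^{1/3})$ consecutive rounds of evaluations. This holds for randomized and for quantum methods, even with $\exp(cn^{1/3})$ evaluations per round, each revealing the map exactly on an arbitrarily small neighborhood. Hence strong regularity and a small residual admit no semilocal theorem with cost polynomial in the dimension and the condition number.

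**Key Words.** Newton's method, Kantorovich theorem, strong metric regularity, semismooth equation, bi-Lipschitz map, oracle complexity.

**AMS Subject Classification (2020)** 49J53, 65H10, 65J15, 68Q17, 68Q12.

## 1 Introduction

There are two kinds of convergence theorems for the Newton iteration
$$f(x_k)+A_k(x_{k+1}-x_k)=0. \tag{1}$$
A conventional theorem makes assumptions at the solution and provides an unspecified neighborhood of good starting points. The basic nonsmooth example is the following.

**Theorem 1.1** (Qi and Sun [16]). *Let $f:\mathbb R^n\to\mathbb R^n$ be semismooth at a zero $\bar x$, and let every matrix in Clarke's Jacobian $\bar\partial f(\bar x)$ be invertible. Then (1), with $A_k\in\bar\partial f(x_k)$, converges superlinearly from all points sufficiently close to $\bar x$.*

A Kantorovich-type theorem uses constants attached to a given starting point and says how much work is needed from there.

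**Theorem 1.2** (Cibulka, Dontchev, Preininger, Roubal and Veliov [7, Theorem 2.1]). *Let $f$ be a continuous map between Banach spaces. Suppose that $\|A_k^{-1}\|\le\kappa$ and that $f-A_k$ is $\delta$-Lipschitz on the ball of radius $a$ around $x_0$, for every $k$. If $\kappa\delta<1$ and $\|f(x_0)\|<(1-\kappa\delta)a/\kappa$, then (1) converges to a zero $\bar x$ and $\|x_k-\bar x\|\le(\kappa\delta)^ka$.*

The same paper extends this to generalized equations $f(x)+F(x)\ni0$; see also [10, 17]. The condition $\kappa\delta<1$ limits the jumps of the derivative, and Theorem 1.1 has no counterpart to it. In Section 3 of [7] the authors ask how far apart the two kinds of theorems are, especially for nonsmooth functions.

It is known that (1) itself can fail for a strongly regular Lipschitz equation [13]. One could still hope for a semilocal theorem for a better method, using damping, smoothing, sampling or continuation, with cost polynomial in the dimension and the regularity constants. We prove that there is none, even under the most favorable form of strong metric regularity. Let $\mathcal F(n,K)$ be the class of homeomorphisms $f$ of $\mathbb R^n$ such that
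$$K^{-1}\|x-x'\|\le\|f(x)-f(x')\|\le K\|x-x'\|\qquad\text{for all }x,x'.$$
Such a map has exactly one zero. Its residual is comparable to the distance to that zero and has no other local minimum. The preimage of the segment $[f(x_0),0]$ is a path to the zero of length at most $K\|f(x_0)\|$.

The closest lower bounds in the literature concern problems without this structure. Finding a Brouwer fixed point takes exponentially many evaluations [9]. This remains true for randomized methods [1] and in the Euclidean norm [18]. Exponential bounds for nonsmooth stationarity are proved in [12] and, for deterministic methods, in [11]. For smooth systems with nondegenerate Jacobian, [19] gives a bound linear in the Kantorovich number for Gauss–Newton-type methods, using a single equation in many unknowns.

We use several known ideas. Lemma 3.4 is a variant of the hidden path of [9, 18], and the retraction derived from it is modeled on [4]. The recursion in Section 4 is inspired by Bennett's reuse of memory in reversible computation [2], and its elementary steps are Feistel-type shears. The revelation of one secret per round follows [15], and its quantum form follows [3, 8]. The new part is a way to combine these into a homeomorphism whose two Lipschitz constants grow only polynomially with the depth of the recursion.

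Throughout, norms are Euclidean, and $C$ and $c$ denote positive absolute constants that may change from line to line. We write $[t]=\min\{1,\max\{0,t\}\}$. The projection onto the ball of radius $\beta$ centered at the origin is $\Pr_\beta$.

## 2 Main theorem

A *local oracle* is any measurable rule whose answer at $x$ depends only on the restriction of $f$ to an arbitrarily small neighborhood of $x$. It may return $f(x)$, all derivatives that exist, and the whole set $\bar\partial f(x)$.

A *method of size $N$* works in $N$ rounds. In each round it submits at most $N$ points to a local oracle, and at the end it returns a point. Computation between rounds is free and may be randomized. We also allow quantum methods. For these, the points come from an arbitrary finite set and the answers are bit strings. A round applies the usual oracle unitary to $N$ query registers.

**Theorem 2.1.** *There are absolute constants $C$ and $m_0$ with the following property. For all integers $m\ge m_0$ and $n\ge Cm^3$ there is a probability distribution on $\mathcal F(n,m^C)$ such that:*

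*(i) almost surely $f$ is semismooth everywhere and real analytic near its zero;*

*(ii) every randomized or quantum method of size $2^m$ returns a point $x$ with $\|f(x)\|\le\frac12\|f(0)\|$ with probability at most $2^{-m}$.*

Taking $m$ as large as $n$ and $K$ permit gives the following.

**Corollary 2.2.** *For all sufficiently large $n$ and $K$, a randomized or quantum method that halves the residual with probability at least $1/2$ for every semismooth $f\in\mathcal F(n,K)$ has size at least $\exp(c\min\{n^{1/3},K^c\})$.*

**Remark 2.3.** By (i), Theorem 1.1 applies to these equations, and Newton's method is locally quadratically convergent. If the $A_k$ are limiting Jacobians, all hypotheses of Theorem 1.2 on $A_k$ hold globally with $\kappa=K$ and $\delta=2K$. What fails is $\kappa\delta<1$. No smallness condition on the residual can replace it, since $x\mapsto\sigma f(x/\sigma)$ is equally hard for every $\sigma>0$.

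**Remark 2.4.** The zero lies within $K\|f(x)\|$ of $x$. Searching a net of that ball halves the residual with $(1+4K^2)^n$ evaluations. So for $K$ a sufficiently large fixed power of $n$, the evaluation complexity lies between $\exp(cn^{1/3})$ and $\exp(O(n\log n))$.

Here is the idea of the proof. We build a homeomorphism for which one block of every value that a method can find is close to the integer lattice. To achieve this, the input must be pushed away from the half-integers. The map that does so is not injective, so the information it destroys has to be stored in a second, finer block. There is room in that block if it too is close to a lattice, which is the same problem one level down.

Each level tries two independent copies of the next level, one after the other, and then a secret shift. A secret stays invisible until both copies below it have been defeated. With $m$ levels there are $2^{m+1}-1$ secrets, and they can only be learned in order. The copies share their coordinates, which keeps the dimension polynomial in $m$.

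## 3 Some auxiliary maps

Let $E$ be $\mathbb R^D$ with the inner product $\langle x,y\rangle=D^{-1}\sum_ix_iy_i$ and the norm $|\cdot|$. Put $\Delta(x)=\operatorname{dist}(x,\mathbb Z^D)$. Let $n_r(y)$ be the fraction of coordinates of $y$ at distance less than $r$ from $\frac12+\mathbb Z$, and let $H(r,\delta)=\{y:n_r(y)\le\delta\}$. By Chebyshev's inequality,
$$\operatorname{dist}(y,H(r,\delta))\le r\sqrt\delta/2\quad\Longrightarrow\quad y\in H(r/2,2\delta). \tag{2}$$
Fix
$$\eta=10^{-5},\qquad \delta_2=\eta^2,\qquad \delta_1=(\eta^2/100)^2,\qquad \varepsilon_0=(\delta_1^3/320)^{1/2}.$$
The first lemma is a standard statement of Dvoretzky type; compare [14].

**Lemma 3.1.** *If $D\ge Cg$, then $E$ has a subspace $V$ of dimension $g$ with the following property. For every unit vector $v\in V$, a uniformly chosen coordinate of $v$ can be coupled with a standard normal variable at $L^2$-distance at most $\varepsilon_0$.*

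*Proof.* Let $\chi(x)$ be the least such distance for $x\in E$. The function $\chi$ is 1-Lipschitz, and its mean at a standard Gaussian vector tends to zero as $D\to\infty$. Let $G$ be a Gaussian $D\times g$ matrix and $t=\varepsilon_0/8$. By Gaussian concentration and a union bound, with positive probability $\chi(G\xi)\le2t$ on a $t$-net of the unit sphere of $\mathbb R^g$. Then $\|G\|\le2$, so $\chi(G\xi)\le4t$ and $||G\xi|-1|\le4t$ on the whole sphere. Take for $V$ the range of $G$. □

Near the lattice we can read off a displacement along $V$.

**Lemma 3.2.** *There is a $C$-Lipschitz map $\alpha:E\to V$ with $|\alpha|\le\min\{2\Delta,1/50\}$. It is analytic on $\Omega=\{\Delta<1/200\}$, and $D\alpha(x)v=v$ for $x\in\Omega$ and $v\in V$. In particular,*
$$\alpha(x+v)=\alpha(x)+v\qquad\text{if }v\in V\text{ and }\Delta(x)+|v|<1/200. \tag{3}$$

*Proof.* Let $S(x)=(2\pi)^{-1}P_V\sin(2\pi x)$, where the sine acts on each coordinate and $P_V$ is the orthogonal projection. The map $S$ is 1-Lipschitz and $|S|\le\Delta$. If $\Delta(x)\le1/30$ and $v\in V$ is a unit vector, Lemma 3.1 and Hölder's inequality give
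$$|v\sin\pi x|\le\varepsilon_0+3^{1/4}(\pi\Delta(x))^{1/2}\le\tfrac12 .$$
Hence $\langle DS(x)v,v\rangle=1-2|v\sin\pi x|^2\ge1/2$.

By strong monotonicity, for $\Delta(x)<1/90$ there is a unique $\alpha_0(x)\in V$ of norm at most $2/90$ with $S(x-\alpha_0(x))=0$, and $|\alpha_0|\le2\Delta$. By the implicit function theorem, $\alpha_0$ is analytic, $\|D\alpha_0\|\le2$, and $D\alpha_0$ is the identity on $V$. Put $\alpha=[2-200\Delta]\alpha_0$. □

**Lemma 3.3.** *For $0<r\le10^{-4}$ and $0<\varepsilon\le1$ there is a $C$-Lipschitz homeomorphism $c_{r,\varepsilon}$ of $E$ with a $(C/\varepsilon)$-Lipschitz inverse. It moves each $x$ by at most $|\alpha(x)|$, equals $x-(1-\varepsilon)\alpha(x)$ when $\Delta(x)\le r$, and is the identity when $\Delta(x)\ge12r$.*

*Proof.* On $\Omega$ let $\Gamma(x)=\max\{\Delta(x-\alpha(x)),|\alpha(x)|\}$, so that $\Delta/2\le\Gamma\le3\Delta$. Put
$$c_{r,\varepsilon}(x)=x-(1-\varepsilon)\,[2-\Gamma(x)/(3r)]\,\alpha(x)$$
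on $\Omega$, and $c_{r,\varepsilon}(x)=x$ elsewhere. This map is $C$-Lipschitz and preserves each coset of $V$.

By (3), the set $\{\Gamma\le6r\}$ meets a coset in disjoint balls $\{z+v:|v|\le6r\}$ with $\alpha(z)=0$. On such a ball the map is $z+v\mapsto z+k(|v|)v$, where $k$ is nondecreasing, $k\ge\varepsilon$ and $k(6r)=1$. So it is a homeomorphism of each coset with a $(1/\varepsilon)$-Lipschitz inverse. Since the $V^\perp$-component is preserved, the global bound follows. □

Let $e_0,\dots,e_L$ be unit vectors in $\mathbb R^d$ with $|\langle e_i,e_j\rangle|\le10^{-3}$ for $i\ne j$.

**Lemma 3.4.** *There are $C$-Lipschitz semialgebraic maps $h_i$ of the unit ball into itself, with $h_i$ determined by $e_0,\dots,e_i$, such that the following holds. If $i+5\le L$ and $\langle z,e_j\rangle<1/4$ for all $j>i$, then $h_L(z)=h_{i+5}(z)$ and $|z-h_L(z)|\ge1/25$.*

*Proof.* We define $h_L$; the other maps are defined in the same way from fewer vectors. Let $\gamma(\cdot)$ be the piecewise linear path with $\gamma(j)=e_j$, extended by constants outside $[0,L]$. Let $\varrho(z)$ be the distance from $z$ to the path, and let $\mu_j=(\langle z,e_j\rangle-1/4)_+$.

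If $z$ is at distance less than $1/10$ from $[e_l,e_{l+1}]$, then $\langle z,e_l+e_{l+1}\rangle\ge0.85$ and $\mu_j=0$ for $j\ne l,l+1$. So $u(z)=\sum j\mu_j/\sum\mu_j$ lies in $[l,l+1]$ and is locally $C$-Lipschitz on $\{\varrho<1/10\}$. There we put
$$h_L(z)=e_0+[5-50\varrho]\,\big(\gamma(u-4+8[3-50\varrho])-e_0\big),$$
and elsewhere $h_L(z)=e_0$. This map is $C$-Lipschitz. Under the hypothesis on $z$, every segment at distance less than $1/10$ has $l\le i$. Hence $h_L(z)=h_{i+5}(z)$.

If $\varrho\in[0.04,0.08]$, or $\varrho\ge0.1$, or $\varrho>0.08$ and $l\le3$, then $h_L(z)$ lies on the path, so $|z-h_L(z)|\ge\varrho\ge0.04$. In the remaining cases $h_L(z)$ is a convex combination of vertices other than $e_l$ and $e_{l+1}$. Testing against $e_l+e_{l+1}$ then gives $|z-h_L(z)|\ge1/2$. □

Write $h=h_L$. We say that an evaluation of $h$ at $z$ *succeeds* if $|z-h(z)|\ge1/25$. The next lemma uses $h$ to push a point away from the half-integers.

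**Lemma 3.5.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $W\subset V$ be a subspace identified isometrically with $\mathbb R^d$, and let $0<R\le1/10$. There is a $C$-Lipschitz map $p:E\to W$ with $|p|\le R$, computed with at most $C$ evaluations of $h$, such that $y+p(y)\in H(\gamma R,\delta_1)$ whenever these evaluations succeed.*

*Proof.* For $z\in W$ put $z'=z-h(\Pr_1z)$ and $\nu(z)=z'/\max\{|z'|,1/25\}$. Then $\nu$ is $C$-Lipschitz and $\langle z,\nu(z)\rangle\ge-1$. If the evaluation succeeds, then $|\nu(z)|=1$.

Let $\delta=\delta_1$, $\beta=\delta^3/300$ and $r\le1/10$. Let $\xi_i$ be the signed distance of $y_i$ from the nearest half-integer. Define $\psi_i$ as the following odd function of $\xi_i$: it equals $[\xi_i/(\beta r)]$ on $[0,r/2]$, decreases linearly to zero on $[r/2,r]$, and vanishes beyond $r$. Put
$$\nu=\nu(P_W\psi/\beta),\qquad y'=y+\beta r\nu .$$
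The map $y\mapsto y'$ is $C$-Lipschitz, and $\langle\psi,\nu\rangle\ge-\beta$. We claim that, on success,
$$n_{\beta^2r}(y')\le\max\{\delta,\;n_r(y)-9\beta^2\}. \tag{4}$$

Suppose not. Among the coordinates counted on the left, let $I$ consist of those with $|\nu_i|\le1/(4\beta)$. This discards a fraction at most $16\beta^2$. For $i\in I$ we have $|\xi_i|\le r/2$ and $|\xi_i+\beta r\nu_i|<\beta^2r$, whence
$$\psi_i\nu_i\le-\min\{|\nu_i|,\nu_i^2\}+\beta|\nu_i|.$$
By Lemma 3.1, at most $0.45\,\delta D$ coordinates satisfy $|\nu_i|\le\delta/4$. So at least $\delta D/2$ coordinates in $I$ satisfy $|\nu_i|>\delta/4$. Outside $I$, the vector $\psi$ is supported on at most $25\beta^2D$ coordinates. Therefore $\langle\psi,\nu\rangle\le-\delta^3/32+\beta+5\beta<-\beta$, a contradiction.

Apply (4) $\lceil1/(9\beta^2)\rceil$ times, with $r=R,\beta^2R,\beta^4R,\dots$, and let $p(y)$ be the total displacement. □

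## 4 The hard equation

Let $m$ be large, let $d=Cm$ and $g=md$, and take $D=Cg$ as in Lemma 3.1. Split $V$ into orthogonal subspaces $W_0,\dots,W_{m-1}$ of dimension $d$, and put $W_m=\{0\}$. Let $P_j$ be the projection onto $V_j=W_0\oplus\dots\oplus W_{j-1}$, with $P_0=0$.

We use a parameter $\varepsilon>0$ and put $\lambda=m\varepsilon$. In Section 5 we fix $\lambda$ as a negative power of $m$. Until then we assume only $\lambda\le m^{-2}$.

**Constants.** Put $\rho_0=1/100$ and
$$r_1=\gamma\eta\rho_0,\qquad\rho_1=r_1\sqrt{\delta_1}/100,\qquad r_2=\gamma\eta\rho_1,\qquad\rho_2=r_2\eta/100 .$$
Choose $r_3>0$ with $2(2r_3/\rho_2)^{\delta_2}\le e^{-2}$, and put $\rho_3=r_3\eta/2$ and $r=2\sqrt{\delta_1}$. All of these are absolute constants. Let
$$H_1=H(r_1,\delta_1),\quad H'=H(r_1/4,\delta_2/2),\quad H_2=H(r_2,\delta_2),\quad H_3=H(r_3,\delta_2).$$
For a given $W=W_j$, let $p_1$ and $p_2$ be the maps of Lemma 3.5 with $R=\eta\rho_0$ and $R=\eta\rho_1$. On success, $y+p_i(y)\in H_i$.

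**The staircase.** Let $q$ be the odd increasing function with $q(t+1)=q(t)+1$ that interpolates linearly on $[0,\frac12]$ between the values
$$q(0)=0,\quad q(\tfrac12-\tfrac{r_1}2)=\sqrt{\delta_1},\quad q(\tfrac12-\tfrac{r_1}3)=\eta,\quad q(\tfrac12-\tfrac{r_3}2)=2\eta,\quad q(\tfrac12)=\tfrac12 .$$
Acting on each coordinate, it is a $C$-bi-Lipschitz map of $E$, and
$$\begin{aligned}y\in H(r_1/2,2\delta_1)&\ \Longrightarrow\ \Delta(q(y))\le r,\\ y\in H(r_3/2,2\delta_2)&\ \Longrightarrow\ \Delta(q(y))\le3\eta,\\ n_{r_1/3}(y)\ge\delta_2/4&\ \Longrightarrow\ \Delta(q(y))\ge25r.\end{aligned} \tag{5}$$
Put $Q_0=c_{r,1/m}\circ q$ and $Q=c_{10\eta,\varepsilon}\circ Q_0$. Call $a\in E$ *clean* if $\Delta(a)\le15\eta$ and $|\alpha(a)|\le\varepsilon$.

**Moves.** Let $p:E\to W$ be Lipschitz with $|p|\le\eta\rho$. The *move of size $\rho$* sends $(y,a)$ to $(y',a')$ by three shears:
$$\hat y=y-\rho P_W\alpha(a),\qquad a'=a+p(\hat y)/\rho,\qquad y'=\hat y+\rho P_W\alpha(a').$$
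It is a bi-Lipschitz homeomorphism of $E\times E$. The points $y,\hat y,y'$ differ by vectors of $W$ of norm at most $\rho$. The move fixes $(y,a)$ if $p(\hat y)=0$. By (3),
$$a\text{ clean}\quad\Longrightarrow\quad|\hat y-y|\le\varepsilon\quad\text{and}\quad y'=y+p(\hat y). \tag{6}$$

**Nodes and registers.** The *nodes* are the words $\omega$ of length at most $m$ in the letters 1, 2. The length of a node is its *level*. The children of $\omega$ are $\omega1$ and $\omega2$, and the nodes of level $m$ are leaves.

Each node uses a *register*, which is a copy of $E$. Two nodes share a register exactly when they have the same level and the same last two letters. There are $4m-1$ registers. We give their product $X$ the Euclidean norm in which a register of level $j$ has norm $\lambda^j|\cdot|$. Thus $\dim X\le Cm^3$. For $x\in X$, we write $x_\omega$ for the component in the register of $\omega$.

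Each node has a *secret* $\sigma_\omega\in[-\rho_2/2,\rho_2/2]^D$. For $\omega$ of level $j$ define
$$\varphi_\omega(y)=\sup_{w\in W_j}\big\{[\operatorname{dist}(y+w+\sigma_\omega,H_3)/\rho_3]-|w|\big\}.$$
This function is $C$-Lipschitz, and it is 1-Lipschitz along $W_j$. Finally let $O=\{w:\Delta(w)\le4r,\ |\alpha(w)|\le1/m\}$.

**The call of a node.** A node $\omega$ of level $j$ is called with parameters $t\in[0,7]$ and $\tau\in[0,6]$. Put $s=\min\{t,\tau\}$, $W=W_j$ and $P=P_j$. Let $y$ be the current content of its register.

1. Call $\omega1$ with parameters
$$t_1=7[s],\qquad\tau_1=6\,[7-10\varphi_\omega(y)]\,[2-\operatorname{dist}(y+p_1(y),H_1)/\rho_1].$$
Let $a_1$ be $Q$ applied to the resulting content of the register of $\omega1$.

2. *(Move 1.)* Apply to $(y,a_1)$ the move of size $\rho_0$ with $p=[s-2]p_1$. Call the result $(y_1,a_1')$.

3. Call $\omega2$ with parameters
$$t_2=7[s-3]\,[\operatorname{dist}(y_1,H_1)/\rho_1-3],\qquad\tau_2=6\,[7-10\varphi_\omega(y_1)].$$
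Define $a_2$ in the same way as $a_1$.

4. *(Move 2.)* Apply to $(y_1,a_2)$ the move of size $\rho_1$ with $p(\cdot)=[s-5]\,[\operatorname{dist}(\cdot,H')/\rho_1]\,p_2(\cdot)$. Call the result $(y_2,a_2')$.

5. *(Secret shift.)* Put $y_3=y_2+[t-6]\,[\operatorname{dist}(y_2,H_2)/\rho_2-1]\,\sigma_\omega$.

6. *(Swaps 1 and 2.)* Put $w_0=Q_0(y_3)$ and, for $i=1,2$,
$$\begin{aligned}w_i&=w_{i-1}+m\,\theta_i(w_{i-1})\Pr\nolimits_\varepsilon P\alpha(a_i'),\\ b_i&=a_i'-m^{-1}[s-3i+2]\,P\big(\alpha(w_i)-\Pr\nolimits_{\beta_i(w_i)}\alpha(w_i)\big).\end{aligned}$$
Here $\theta_1=[s-1]$, $\beta_1=0$, $\theta_2(w)=[s-4]\,[m\operatorname{dist}(w,O)]$ and $\beta_2(w)=m^{-1}[5-\Delta(w)/r]$.

7. Write $Q_0^{-1}(w_2)$ into the register of $\omega$, and $Q^{-1}(b_i)$ into the register of $\omega i$.

A leaf performs only step 5, with $y_2=y$; for a leaf we put $w_2=Q_0(y_3)$. The *output* of the call is $a_\omega=c_{10\eta,\varepsilon}(w_2)$, that is, $Q$ applied to the new content of the register. The swaps serve only to control the Lipschitz constants.

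A call changes only its own register and registers of higher levels. So the parameters of a call do not depend on anything it changes. Step 5 and the first half of each swap perturb the identity by a $\frac12$-Lipschitz map. The other operations are shears or changes of coordinates. By induction, every call is a bi-Lipschitz homeomorphism of $X$, and it and its inverse are Lipschitz in $(t,\tau)$. A call with $t=0$ is the identity, and a call with $s=0$ reduces to step 5.

**Define $\Phi:X\to X$ by calling the root with $(t,\tau)=(7,6)$ and then applying $Q$ to every register.** This is a bi-Lipschitz homeomorphism.

**Lemma 4.1.** *Every call has the following properties, where (b)–(e) concern nodes that are not leaves.*

*(a) If $t=7$ and $\varphi_\omega(y)<0.8$, then $\Delta(w_2)\le5\eta$, and $a_\omega=w_2-(1-\varepsilon)\alpha(w_2)$ is clean.*

*(b) If $t_i<7$, then move $i$ and swap $i$ change nothing.*

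*(c) If $p(\hat y)\neq0$ in move $i$, then $\theta_i(w_{i-1})=[s-3i+2]=1$ and $\beta_i(w_i)=0$.*

*(d) If $\tau_1>0$ and $a_1$ is clean, then $t_2=0$.*

*(e) Suppose that $s=6$, that the evaluations of $h$ in move 2 succeed, and that $a_2$ is clean if $t_2=7$. Then step 5 changes nothing.*

*Proof.* (a) If the last bracket in step 5 is less than 1, then $y_3$ is within $3\rho_2$ of $H_2$. If it equals 1, then $y_3=y_2+\sigma_\omega$, where $y_2-y\in W$ has norm below $0.1$. In that case $y_3$ is within $\rho_3$ of $H_3$. In both cases (2) gives $y_3\in H(r_3/2,2\delta_2)$.

By (5) and Lemma 3.3, $\Delta(w_0)\le4\eta$. Each swap moves $w$ by at most $\lambda$, so $\Delta(w_2)\le5\eta$. The rest follows from Lemma 3.3 and (3).

(b) This is immediate if $i=1$, or if $i=2$ and $s<4$. Otherwise $\operatorname{dist}(y_1,H_1)<4\rho_1$. By (2), the point $\hat y$ of move 2 lies in $H(r_1/2,2\delta_1)\subset H'$, so move 2 changes nothing. Also $y_3\in H(r_1/2,2\delta_1)$. By (5), $\Delta(w_0)\le3r$ and $|\alpha(w_0)|\le2r/m$. Hence $w_1\in O$, and swap 2 changes nothing.

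(c) For $i=1$ we have $s>2$, which suffices. For $i=2$ we have $s>5$ and $\hat y\notin H'$. Since $|y_3-\hat y|\le2\rho_1$, at most $\delta_1D$ coordinates of these two points differ by $r_1/12$ or more. So $n_{r_1/3}(y_3)\ge\delta_2/4$. By (5), $\Delta(w_0)\ge25r$. Thus $\Delta(w_1),\Delta(w_2)\ge20r$, and the claim follows.

(d) We may assume $s>3$. By (6), $y_1$ is within $C\varepsilon$ of $y+p_1(y)$. That point is within $2\rho_1$ of $H_1$, because $\tau_1>0$. Hence $t_2=0$.

(e) If $\operatorname{dist}(\hat y,H')<\rho_1$ in move 2, then (2) gives $y_2\in H(r_1/8,\delta_2)\subset H_2$. Otherwise $t_2=7$, by the proof of (b), so $a_2$ is clean. By (6), $y_2$ is then within $\varepsilon$ of $\hat y+p_2(\hat y)\in H_2$. In both cases the last bracket in step 5 vanishes. □

Fix an input $x$. A node *works* if it is not a leaf and is called with $s>0$. It is *deep* if it has a working child. It is *touched* if it is the root or a child of a working node. The parent of a working node works.

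**Lemma 4.2.** *A deep node satisfies $\varphi_\omega(y)<0.8$. If $\omega1$ is deep, then $t_2=0$. Consequently the deep nodes form a path starting at the root, and distinct touched nodes use distinct registers.*

*Proof.* A deep node has $\tau_i>0$ for some $i$, which gives the first claim.

Let $\omega1$ be deep. Then $\tau_1>0$. If $s\le3$, then $t_2=0$. If $s>3$, then $t_1=7$, so $a_1$ is clean by Lemma 4.1(a), and $t_2=0$ by Lemma 4.1(d). Thus no node has two deep children.

A touched node of level $j\ge2$ is a grandchild of the unique deep node of level $j-2$. It is therefore determined by its last two letters. □

It follows that a touched node starts its call with $y=x_\omega$. The component of $\Phi(x)$ in its register is the value $b_i$ computed by its parent, which we denote by $b_\omega$. For the root, $b_\omega=a_\omega$. On a register with no touched node, $\Phi$ acts as $Q$.

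## 5 Strong regularity

**Proposition 5.1.** *There is a choice $\lambda=m^{-O(1)}$ for which $\Phi$ and $\Phi^{-1}$ are $m^C$-Lipschitz, for all secrets and all $h$ as in Lemma 3.4.*

*Proof.* Each operation in steps 2, 4, 5 and 6, its inverse, and each formula for the parameters has Lipschitz constant $m^{O(1)}$, independently of $\varepsilon$. The map $c_{10\eta,\varepsilon}$ is $C$-Lipschitz. Only its inverse costs a factor $1/\varepsilon$. Below, $M=m^{O(1)}$ is a sufficiently large bound for compositions of a bounded number of the operations that do not involve this inverse. It does not depend on $\varepsilon$. We may therefore choose $\lambda=m^{-O(1)}$ with $2M^2m^2\lambda\le1$.

Let $x$ run along a Lipschitz curve. All intermediate values are then Lipschitz functions of the curve parameter. Split the parameter interval into finitely many measurable sets, according to which nodes work, which brackets equal 0 or 1, and which moves have $p(\hat y)=0$. An identity between Lipschitz functions that holds on one of these sets may be differentiated almost everywhere on it. We work at such a point and denote derivatives by dots.

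Consider the path formed by the root and the deep nodes. Let $\omega$ be its node of level $j$, and put $\pi_j=|\dot t|+|\dot\tau|$, so that $\pi_0=0$. Let $\omega i$ be the deep child of $\omega$, if there is one. By Lemmas 4.1 and 4.2:

- a deep node called with $t=7$ has a clean output;
- if $t_i<7$, then move $i$ and swap $i$ change nothing;
- if $i=1$, then move 2 and swap 2 change nothing.

The call of a child of $\omega$ that is not deep consists of a bounded number of operations on levels $j+1$ and $j+2$.

*Upper bound.* Assume $\|\dot x\|\le1$, so that inputs of level $j$ have speed at most $\lambda^{-j}$. Put $X_j=\pi_j+\lambda^{-j-2}$. The parameters of the deep child depend only on $t,\tau,y$ and, when $i=2$, on the output of the other child. Hence $\pi_{j+1}\le MX_j$. By induction,
$$\pi_j\le2M\lambda^{-j-1},\qquad X_j\le2\lambda^{-j-2}.$$

Let $u_j$ be the speed of $P_j\alpha(a_\omega)$ if $t=7$. Let $u_j=0$ if $t<7$ or if the path has no node of level $j$. By (3) and (6), $a_\omega$ depends on the deep child only through $P_{j+1}\alpha(a_i)$, and not at all if $t_i<7$. Therefore
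$$|\dot a_\omega|\le M(u_{j+1}+X_j). \tag{7}$$

Now suppose that $j\ge1$ and $t=7$. Then $\alpha(a_\omega)=\varepsilon\alpha(w_2)$, and $\alpha(w_2)$ equals $\alpha(w_0)$ plus the two shifts in step 6. The deep child enters $w_0$ only through $P_W\alpha(a_i)$ in (6), and it does so with an absolute Lipschitz constant. It enters shift $i$ through $mP\alpha(a_i)$. It also enters through $\theta_2$, which is $m$-Lipschitz but multiplies a vector of norm at most $\lambda\le1/m$. Consequently
$$u_j\le\varepsilon(m+C)u_{j+1}+MX_j=\lambda(1+C/m)u_{j+1}+MX_j .$$
Since $(1+C/m)^m\le e^C$, we obtain $\lambda^ju_j\le CmM\lambda^{-2}$ for all $j$.

By (7), every output of level $j$ on the path has speed at most $m^{O(1)}\lambda^{-j}$. Every component of $\Phi(x)$ is obtained by a bounded number of operations from these outputs, the parameters and the inputs at neighboring levels. So the speed of $\Phi(x)$ is at most $m^{O(1)}$.

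*Lower bound.* Now assume that $\Phi(x)$ has speed at most 1, so that $|\dot b_\omega|\le\lambda^{-j}$. Put
$$v_j=\dot a_\omega-\dot b_\omega,\qquad Y_j=\pi_j+\lambda^{-j-1}/\varepsilon .$$
The parent changes $a_\omega$ only by vectors of $V_j$. Hence $v_j\in V_j$. Also $v_0=0$, and $v_j=0$ if $t<7$.

Undoing steps 6, 5, 4 and 2 expresses $y$, $a_1$, $a_2$ and the parameters of both children as $M$-Lipschitz functions of $w_2,b_1,b_2,t,\tau$. Since $w_2=c_{10\eta,\varepsilon}^{-1}(a_\omega)$,
$$|\dot y|+|\dot a_1|+|\dot a_2|+\pi_{j+1}\le M(|v_j|/\varepsilon+Y_j), \tag{8}$$
and the same bound holds for the parameters of a child that is not deep. We claim the sharper estimate
$$|v_{j+1}|\le(1+C/m)\,|v_j|/\lambda+MY_j. \tag{9}$$
It follows from (8) if $v_j=0$, and it is trivial if $t_i<7$. So assume that $j\ge1$ and $t=t_i=7$. Then $a_\omega$ and $a_i$ are clean.

Write $\approx$ for equality up to a vector of norm at most $m^{O(1)}Y_j$, with a factor independent of $\varepsilon$. We have $w_2=a_\omega+(\varepsilon^{-1}-1)\alpha(a_\omega)$, and $D\alpha$ is the identity on $V$. Therefore
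$$\dot w_2\approx v_j/\varepsilon,\qquad\dot{\overline{\alpha(w_2)}}\approx v_j/\varepsilon .$$
For either value of $i$ we have $w_i=w_2$, and the result of move $i$ is $y_2$. The map $(v,\beta)\mapsto v-\Pr_\beta v$ is 1-Lipschitz in each argument, and $\beta_i$ is $(C/m)$-Lipschitz. So the formula for $b_i$ gives
$$|\dot a_i'-\dot b_i|\le(1+C/m)\,|v_j|/\lambda+m^{O(1)}Y_j .$$
It remains to show that $\dot a_i\approx\dot a_i'$. This is clear if $p(\hat y)=0$ in move $i$. Otherwise Lemma 4.1(c) gives
$$a_i'=b_i+m^{-1}P\alpha(w_2),\qquad w_{i-1}=w_2-mP\alpha(a_i').$$
Hence $\dot a_i'\approx v_j/\lambda$ and
$$\dot w_{i-1}\approx v_j/\varepsilon-mv_j/\lambda=0 .$$
This cancellation is the purpose of the swaps. Undoing swap 1 (if $i=2$), then $Q_0$ and step 5, gives $\dot y_2\approx0$. Since $P_Wv_j=0$, the point $\hat y=y_2-\rho_{i-1}P_W\alpha(a_i')$ also has derivative $\approx0$. So does $a_i'-a_i=p(\hat y)/\rho_{i-1}$. This proves (9).

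Put $Z_j=\lambda^j\big(|v_j|+\pi_j/(Mm^2)\big)$. By (8), (9) and $2M^2m^2\lambda\le1$,
$$Z_0=0,\qquad Z_{j+1}\le(1+C/m)Z_j+2M/\varepsilon .$$
Thus $Z_j\le m^{O(1)}$ for all $j$. By (8), the input of each node on the path has speed at most $m^{O(1)}\lambda^{-j}$. The inputs of its children that are not deep, and of their touched children, are recovered by a bounded number of further operations, each $m^{O(1)}$-Lipschitz. All other inputs are recovered by $Q^{-1}$. Hence $\|\dot x\|\le m^{O(1)}$.

Apply the upper bound to line segments, and the lower bound to preimages of line segments. □

## 6 Proof of the main theorem

**The distribution.** Number the nodes $\omega_1,\omega_2,\dots$ in the order in which they perform step 5: first the subtree of $\omega1$, then that of $\omega2$, then $\omega$. The root comes last, with index $2^{m+1}-1$.

Execute all steps of all calls, even those that change nothing. Then one evaluation of $\Phi$ uses a fixed number $J\le C2^m$ of evaluations of $h$. Put $N=2^m$ and $L=5J(N+1)\le2^{3m}$.

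Fix $e_0$, and draw $e_1,\dots,e_L$ independently and uniformly from the unit sphere of $\mathbb R^d$. Take the constant in $d=Cm$ so large that, for each $z$ in the unit ball, $|\langle z,e_j\rangle|>10^{-3}$ has probability at most $2^{-20m}$. The event $\mathcal E$ that the vectors are almost orthogonal, as required in Lemma 3.4, fails with probability at most $2^{-10m}$. If it fails, let $\Phi$ be the identity. Draw the secrets independently and uniformly from their cube.

Let $b^*\in X$ have root component $(\frac12,\dots,\frac12)$ and all other components zero. Draw $\bar b$ uniformly from the ball of radius $1/100$ around $b^*$, and put
$$f=\Phi-\bar b .$$
By Proposition 5.1, $f\in\mathcal F(\dim X,m^C)$. For larger $n$ we append coordinates on which $f$ is the identity. They play no role below.

**Proof of (i).** All ingredients of $\Phi$ are continuous and subanalytic, so $\Phi$ is subanalytic. A locally Lipschitz subanalytic map is semismooth [6], and it is analytic outside a closed null set [5]. The image of that set under $\Phi$ is null, so almost surely it does not contain $\bar b$.

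**Proof of (ii).** At $x=0$ the root has $|y_3|\le0.02$, and $|q(y_3)|\le2|y_3|$. The two contractions and the swaps move this point by less than $0.05$ in total. The other components of $\Phi(0)$ have norm at most 1 before weighting. Hence $\|f(0)\|<0.7$. On the other hand,
$$\text{if the output of the root at }x\text{ is clean, then }\|f(x)\|\ge\tfrac12-15\eta-\tfrac1{100}>\tfrac12\|f(0)\|. \tag{10}$$

*Step 1: a fixed point is unlikely to defeat a secret.* For fixed $y$ and $\omega$,
$$\mathbb P\big(\varphi_\omega(y)\ge1/2\big)\le e^{-D}. \tag{11}$$
Indeed, the event implies $y+w+\sigma_\omega\notin H_3$ for some $w$ in a fixed $(\rho_3/4)$-net of the unit ball of $W_j$. The net has at most $C^d$ points. For each of them the probability is at most $2^D(2r_3/\rho_2)^{\delta_2D}\le e^{-2D}$. Since $D\ge md$, (11) follows for large $m$.

*Step 2: maps that use only the first secrets.* For $1\le k\le N+1$ let
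$$\xi_k=\big(\sigma_{\omega_k},\ (e_j)_{5(k-1)J<j\le5kJ}\big).$$
Define $f_k$ in the same way as $f$, with two changes.

- At the nodes of index greater than $k$, omit step 5 and replace the brackets containing $\varphi_\omega$ by 1.
- In the $\ell$-th evaluation of $h$, use $h_{i+5}$, where $i=i(k,\ell)=5((k-1)J+\ell-1)$. If $e_0,\dots,e_{i+5}$ are not almost orthogonal, use the constant map $e_0$.

Then $f_k$ depends only on $\bar b,\xi_1,\dots,\xi_k$. Let $G_k(x)$ be the event that both of the following hold:

- $\varphi_\omega(x_\omega)<1/2$ for every node $\omega$ of index at least $k$;
- for every $\ell$, the argument $z$ of the $\ell$-th evaluation in the computation of $f_k(x)$ satisfies $\langle z,e_j\rangle<1/4$ for all $j>i(k,\ell)$.

That argument $z$ is independent of the vectors $e_j$ with $j>i(k,\ell)$. Together with (11), this gives for every fixed $x$
$$\mathbb P\big(G_k(x)\text{ fails}\mid\bar b,\xi_1,\dots,\xi_{k-1}\big)\le2^{m+1}e^{-D}+JL\,2^{-20m}\le2^{-10m}=:\delta. \tag{12}$$

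*Step 3: on $\mathcal E\cap G_k(x)$, the maps $f$ and $f_k$ agree near $x$, and $\|f(x)\|>\frac12\|f(0)\|$.* The conditions defining $G_k(x)$ are open in $x$, so it suffices to compare the two computations at $x$. We show by induction along the computation that the register contents agree.

By Lemma 3.4, each evaluation of $h$ agrees with its replacement and succeeds. At a working node of index greater than $k$, the call starts with $y=x_\omega$. So the brackets containing $\varphi_\omega$ equal 1. Because the evaluations succeed, such a node passes $\tau_1=\tau_2=6$ to its children. At a node that does not work, these brackets have no effect. It remains to check that step 5 changes nothing at a node $\omega$ of index greater than $k$. We may assume $t>6$.

Suppose that $\omega$ is not a leaf. It is the root, or its parent works and has index greater than $k$. So $\tau=6$ and $s=6$. The child $\omega2$ immediately precedes $\omega$, so its index is at least $k$. By Lemma 4.1(a), its output is clean if $t_2=7$. Now Lemma 4.1(e) applies.

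Suppose that $\omega$ is a leaf. It is not the first leaf, so it has the form $\omega'21\cdots1$. Its immediate predecessor is $\omega'1$, whose index is at least $k$. Since $t>0$ at $\omega$, the node $\omega'$ has $t_2>0$. Then $\omega'$ has $s>3$, $t_1=7$ and $\tau_1=6$. By Lemma 4.1(a), the output of $\omega'1$ is clean. Lemma 4.1(d) gives $t_2=0$, a contradiction. So this case does not occur.

Finally, the root has index at least $k$, so its output is clean, and (10) applies.

*Step 4: randomized methods.* Simulate the method by answering round $k$ from $f_k$, and regard the returned point as round $N+1$. The points of round $k$ in the simulation depend only on the coins of the method and on $\bar b,\xi_1,\dots,\xi_{k-1}$. By (12), except with probability $(N^2+1)\delta$, every point $x$ of every round $k$ satisfies $G_k(x)$.

On this event and $\mathcal E$, Step 3 shows that the simulation coincides with the true run, and that the returned point does not halve the residual. The probability of success is at most $(N^2+2)\delta\le2^{-m}$.

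*Step 5: quantum methods.* We may postpone all measurements to the end. Use the same simulation, and let $\Psi_k$ be its state before round $k$. This state depends only on $\bar b,\xi_1,\dots,\xi_{k-1}$. Let $\Pi_k$ be the projection onto the basis states in which some queried point $x$ violates $G_k(x)$. By (12),
$$\mathbb E\|\Pi_k\Psi_k\|^2\le N\delta .$$
On $\mathcal E$, the oracle unitaries of $f$ and $f_k$ agree on the kernel of $\Pi_k$. By telescoping, the true and simulated final states are then at distance at most $2\sum_k\|\Pi_k\Psi_k\|$. This bound has mean at most $2N\sqrt{N\delta}$.

The simulated output violates $G_{N+1}$ with probability at most $\delta$. So the probability of success is at most $2\delta+4N\sqrt{N\delta}\le2^{-m}$. □

## 7 Some comments

An equation is a generalized equation with $F\equiv0$. Theorem 2.1 therefore rules out a polynomial semilocal theorem for every class of generalized equations that contains the semismooth bi-Lipschitz equations.

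The difficulty is not tied to a special right-hand side. The proof uses only that the root component of $\bar b$ is far from $\mathbb Z^D$. If that component is uniform in $[0,1]^D$, then its distance to the lattice is at least $1/4$ with probability $1-e^{-cD}$. With overwhelming probability, a method of size $2^m$ then finds no point with residual below $0.24$.

The result has three limitations. First, the constant $K$ grows with $m$, and we prove no growth with the dimension for a fixed $K$. Second, the exponent $1/3$ does not match the upper bound of Remark 2.4. Third, the theorem concerns methods that learn $f$ through local information, as Newton-type methods do. Given the secrets and $h$, the map $\Phi$ can be inverted by undoing its steps one at a time.
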